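# Robust tracking MPC through unstabilizable regular steady states of analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers for tracking move an artificial reference along a set of steady states, and their convergence proofs require the plant to be locally stabilizable at each of them. This paper removes that requirement for discrete-time plants with $n$ measured states and a real-analytic nominal model. We consider a connected set of steady states, with inactive constraints, on which the linearization satisfies $\operatorname{rank}[A-I\;\;B]=n$. First, all steady states of this set with stabilizable linearization are shown to have the same nominal constrained domain of attraction, even if open regions of unstabilizable ones separate them. Second, if the linearization is controllable at a single steady state of the set, they are joined by continuous families of stabilizable periodic orbits of arbitrarily small amplitude. The periods are at most $(1+o(1))n^2$, independently of the plant, and periods larger than $n$ can be necessary. Third, these orbits are used as the artificial references of a robust MPC. For every prediction horizon and sufficiently small, possibly non-additive perturbations, the controller stays feasible under arbitrary setpoint changes and makes the target orbit exponentially input-to-state stable with a linear gain.

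## 1 Introduction

Model predictive control (MPC) for tracking steers a constrained plant to setpoints that may change without notice. Its optimization problem contains an artificial reference, which the predictions must approach, and an offset cost, which draws this reference towards the setpoint [2, 3, 4]. Feasibility is then independent of the setpoint, and a short horizon can cover a large operating range.

For linear plants, the principle behind the method was established by Blanchini and Miani [5]: a domain of attraction of one steady state is also one for the other strictly admissible steady states in it. For nonlinear plants, the corresponding property is obtained from a local hypothesis at every steady state along the way. The robust controller of Polver, Limon, Previdi and Ferramosca [1], which is the starting point of this work, needs a convex set of setpoints, with a robust invariant set and a control Lyapunov function at each of them. If the usable setpoints form separate regions, the designer must keep one region and give up the others.

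Convexity can be relaxed [6] or replaced by connectedness, by taking the length of a shortest path as offset cost [7, 8]. The local hypothesis has remained. It appears as local controllability at all steady states in [8], as stability or local stabilizability in [9], and as terminal ingredients for all references in [10]. Quasi-static deformation [11] likewise stabilizes the linearization along the whole path.

This hypothesis fails for ordinary plants. The steady states of the Pendubot with its outer link upright lose stabilizability when the inner link is horizontal [12], and such losses can persist under small changes of the model [13]. It is therefore natural to ask whether they are obstacles to tracking, or only to the available designs.

The aim of this paper is to answer this question for real-analytic models, on any connected set of steady states with inactive constraints that are *regular*, meaning that $\operatorname{rank}[A-I\;\;B]=n$. There are three results.

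1. With no further hypothesis, all stabilizable steady states of the set have the same nominal constrained domain of attraction (Theorem 1). This is a nonlinear counterpart of the principle in [5].
2. If one steady state of the set is controllable, the unstabilizable ones can be bypassed along small stabilizable periodic orbits, with periods $O(n^2)$. A weaker and nearly necessary hypothesis gives periods $O(n^4)$ (Theorem 2).
3. With these orbits as artificial references, robust tracking is achieved with any horizon, including horizon one, for sufficiently small perturbations (Theorem 3). Unstabilizable setpoints are tracked up to a prescribed ripple, which in general cannot be avoided.

Several ingredients come from earlier work. Gaining controllability or stability through motion is the idea of Coron's return method [14] and of vibrational control [15]. The genericity of inputs with controllable linearization is studied in [16, 17], and discrete-time accessibility in [18]. These genericity results start from an accessibility hypothesis. Here we must also show that the good trajectories close up with a bounded period, that they form a connected set, and that accessibility either propagates along the steady states or is not needed. The main tools are a dimension count and a continuation from growing exponential inputs, familiar from Volterra theory [19], to periodic inputs. The controller combines periodic artificial references [20, 10], introduced there for periodic targets, with the offset cost of [7, 8] and the constraint tightening of [21, 1].

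Section 2 formulates the problem. Section 3 states the results and defines the controller. Section 4 gives examples, some of which mark the limits of the results, and Section 5 concludes. Proofs and a design outline are in the appendices.

### Notation

Stacked column vectors are written $(a,b)$, and bold letters denote finite sequences. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector, the induced norm of a matrix, and $\sup_j\|r(j)\|$ for a two-sided sequence $r$. We set $\|x\|_Q^2=x^\top Qx$. The shift is $(\sigma r)(j)=r(j+1)$. The *generic rank* of an analytic map near a point is the largest rank of its Jacobian on a small ball around that point. By the identity theorem, it is attained on a dense subset of the ball.

## 2 Problem formulation

The plant is

$$x(k+1)=f(x(k),u(k),w(k)),\qquad y(k)=h(x(k),u(k)), \tag{1}$$

with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and an unknown perturbation satisfying $\|w(k)\|\le\bar w\le1$. The constraint $(x(k),u(k))\in\mathcal Z$ must hold at all times.

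The nominal model is $f_0=f(\cdot,\cdot,0)$. Its solution from $x$ under the inputs $\mathbf u$ is $\phi(k;x,\mathbf u)$, and its Jacobians at $z=(x,u)$ are $A(z)$ and $B(z)$. A nominal trajectory is *admissible* if its state-input pairs lie in $\operatorname{int}\mathcal Z$.

**Assumption 1 (Smoothness of the model).** *The set $\mathcal Z$ is compact, $f$ is Lipschitz on $\mathcal Z\times\{\|w\|\le1\}$, $h$ is Lipschitz on $\mathcal Z$, and $f_0$ is real analytic on $\operatorname{int}\mathcal Z$.*

We write $L_h$ for a Lipschitz constant of $h$ and fix $L$ such that

$$\|f(x,u,w)-f(\check x,u,0)\|\le L\|x-\check x\|+L\|w\| \tag{2}$$

for $(x,u),(\check x,u)\in\mathcal Z$. The dynamics need not be invertible, and $\mathcal Z$ need not be convex.

A *steady state* is a point $z=(x_s,u_s)\in\operatorname{int}\mathcal Z$ with $f_0(z)=x_s$. It is called *stabilizable* or *controllable* if the pair $(A(z),B(z))$ is, and *regular* if

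$$\operatorname{rank}\,[A(z)-I\;\;B(z)]=n. \tag{3}$$

The regular steady states form an analytic manifold of dimension $m$.

**Assumption 2 (Operating range).** *The set $\mathcal S$ is a nonempty, connected and relatively open subset of the manifold of regular steady states.*

**Remark 1.** The set $\mathcal S$ may be a whole connected component. Condition (3) holds at every stabilizable steady state. It also follows from the Jacobian condition used in [1, Remark 3] to associate equilibria with outputs. By Sard's theorem, it holds at all steady states of $f_0+c$ for almost every constant $c\in\mathbb R^n$.

Let $\mathcal E_T$ be the set of admissible two-sided trajectories $r(j)=(x_r(j),u_r(j))$ with $\sigma^Tr=r$. Its elements are called *orbits*, and steady states are identified with constant orbits.

For $r\in\mathcal E_T$, let $\bar A(r)$ and $\bar B(r)$ be the Jacobians of $\phi(T;x,\mathbf u)$ with respect to $x$ and $\mathbf u$ along $r(0),\dots,r(T-1)$. Define

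$$\gamma(r)=\max\{|\xi|^{1/T}:\ \xi\in\mathbb C,\ \operatorname{rank}[\bar A(r)-\xi I\;\;\bar B(r)]<n\}, \tag{4}$$

with $\max\emptyset=0$. This is the growth rate of the uncontrollable modes along $r$. It depends neither on the phase nor on the period used (Appendix A.1). The orbit is *stabilizable* if $\gamma(r)<1$.

**Definition 1 (Nonresonant period).** *An integer $T\ge1$ is nonresonant at a steady state $z$ if $\operatorname{rank}[A(z)-\xi I\;\;B(z)]=n$ whenever $\xi^T=1$.*

The goal is a state-feedback MPC that respects the constraints, accepts arbitrary setpoint changes, and brings the output close to the best steady output in a prescribed compact part of $\mathcal S$.

## 3 Controller design

We first show that the required transfers are possible. We then construct artificial references along which they can be performed robustly, and define the controller.

### 3.1 A common domain of attraction

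For a steady state $z$, let $\mathcal D(z)$ be the set of initial states of admissible trajectories with $(x(k),u(k))\to z$. This is the largest nominal domain of attraction that any controller can achieve with inactive constraints.

**Theorem 1 (The domain of attraction does not depend on the setpoint).** *Under Assumptions 1 and 2, $\mathcal D(z)=\mathcal D(z')$ for all stabilizable $z,z'\in\mathcal S$.*

*Proof.* See Appendix A.4. ∎

The steady states between $z$ and $z'$ only have to satisfy (3). No accessibility is assumed.

**Remark 2.** Since $\mathcal Z$ can be replaced by a thin tube, the transfer from $z$ to $z'$ is possible inside any neighborhood of any path joining them in $\mathcal S$.

The same holds for an analytic system $\dot x=f_c(x,u)$, along a path of equilibria on which $Df_c$ has rank $n$ and whose endpoints are stabilizable. For a small sampling time $t_s$, the sampled model is analytic near the path and stabilizable at the endpoints. It satisfies (3) because $[A-I\;\;B]=\big(\int_0^{t_s}e^{t\,\partial_xf_c}dt\big)Df_c$. If the tube is thin enough, the motion between samples also stays in the given neighborhood.

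### 3.2 Periodic artificial references

The transfers of Theorem 1 may be long and partly open loop. A robust controller with a short horizon needs references at which it can wait.

**Definition 2 (Reference family).** *A reference family is a nonempty compact set $\mathcal P=\sigma\mathcal P$ of stabilizable orbits with bounded periods, such that any two of them are joined in $\mathcal P$ by a path of length at most some $\bar d<\infty$.*

The growth rate that small periodic motions around $z$ cannot remove is

$$\gamma_*(z)=\inf_{T\text{ nonresonant at }z}\ \lim_{\delta\downarrow0}\ \inf\{\gamma(r):\ r\in\mathcal E_T,\ \|r-z\|<\delta\}. \tag{5}$$

**Assumption 3 (No irremovable instability).** *$\gamma_*(z)<1$ for all $z\in\mathcal S$.*

Since $\gamma_*(z)\le\gamma(z)$, this includes the usual situation in which all steady states are stabilizable. It can also be verified at a single point. Call the plant *accessible from* $z=(x_s,u_s)$ if, for some $k$, the map $\mathbf u\mapsto\phi(k;x_s,\mathbf u)$ has generic rank $n$ near $(u_s,\dots,u_s)$. This holds in particular if $z$ is controllable.

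**Lemma 1 (One steady state suffices).** *Let Assumptions 1 and 2 hold. If the plant is accessible from one steady state of $\mathcal S$, then $\gamma_*=0$ on all of $\mathcal S$.*

Let $\mathcal L$ be the set of the first $n+3$ primes larger than $n(n+2)$, and let $T_n=\max\mathcal L$. By the prime number theorem, $T_n=(1+o(1))n^2$.

**Theorem 2 (Existence of reference families).** *Let Assumptions 1–3 hold and let $\varepsilon>0$. Let $\mathcal S_t\subset\mathcal S$ be compact and nonempty, and let $\mathcal S_0\subseteq\mathcal S_t$ be a compact set of stabilizable steady states. Then there is a reference family $\mathcal P$ such that:*

1. *$\mathcal S_0\subseteq\mathcal P$;*
2. *every $z\in\mathcal S_t$ is within $\varepsilon$ of an orbit of $\mathcal P$;*
3. *every orbit of $\mathcal P$ is within $\varepsilon$ of a steady state of $\mathcal S$;*
4. *every orbit of $\mathcal P$ has a period not exceeding $T_n^2$.*

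*If $\mathcal S$ contains a controllable steady state, the bound in item 4 improves to $T_n$. If some $T\ge n(n+2)$ is nonresonant on all of $\mathcal S$, item 4 can be replaced by $\mathcal P\subset\mathcal E_T$.*

*Proof.* Lemma 1 and Theorem 2 are proved in Appendix A.5. ∎

**Remark 3.** The period bounds do not depend on $\varepsilon$, on the constraints, or on how degenerate the loss of stabilizability is. Moreover, Assumption 3 is necessary apart from resonances and the borderline value $\gamma_*=1$. Indeed, suppose that $\gamma_*(z)>1$ at some $z\in\mathcal S_t$ where every period is nonresonant. By (5), item 2 then fails for small $\varepsilon$ under any fixed bound on the period.

### 3.3 Robust design of the controller

Fix a reference family $\mathcal P$, matrices $Q,R\succ0$, a weight $\omega>0$ and a horizon $N\ge1$. The stage cost is

$$\ell(x,u,r)=\|x-x_r(0)\|_Q^2+\|u-u_r(0)\|_R^2 .$$

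For a stabilizable periodic linear system with $Q,R\succ0$, the periodic Riccati equation has a unique positive definite periodic solution, and this solution is stabilizing [22]. With $A$ and $B$ evaluated at $r(0)$, we write it as

$$\begin{aligned}\Pi(r)&=Q+K(r)^\top RK(r)+(A+BK(r))^\top\Pi(\sigma r)(A+BK(r)),\\ K(r)&=-(R+B^\top\Pi(\sigma r)B)^{-1}B^\top\Pi(\sigma r)A.\end{aligned} \tag{6}$$

The terminal control law $\kappa$ and the terminal cost $\nu^2$ are given by

$$\kappa(x,r)=u_r(0)+K(r)(x-x_r(0)),\qquad \nu(x,r)=\|x-x_r(0)\|_{2\Pi(r)}.$$

**Lemma 2 (Uniform terminal ingredients).** *Under Assumption 1, $\Pi$ and $K$ are Lipschitz on $\mathcal P$. There are $b,\delta>0$ and $\lambda\in(0,1)$ such that, if $r\in\mathcal P$ and $\nu(x,r)\le b$, then $(x+e,\kappa(x,r))\in\mathcal Z$ for all $\|e\|\le\delta$, and*

$$\nu\big(f_0(x,\kappa(x,r)),\sigma r\big)^2\le\nu(x,r)^2-\ell(x,\kappa(x,r),r)\le\lambda^2\nu(x,r)^2. \tag{7}$$

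*Proof.* See Appendix A.6. ∎

Set $L_\nu=\max_{\mathcal P}\|2\Pi(r)\|^{1/2}$, $a=(1+\lambda)b/2$ and $s_j=\bar w\sum_{i=1}^jL^i$. The tightened constraints are

$$\mathcal Z(j)=\{(x,u):\ (x+e,u)\in\mathcal Z\text{ for all }\|e\|\le s_j\}.$$

**Assumption 4 (Size of the perturbation).** *$s_N\le\delta$ and $L_\nu L^N\bar w\le b-a$.*

Once $\mathcal P$, $Q$, $R$ and $N$ are fixed, this holds for all sufficiently small $\bar w>0$.

Let $d(r,r')$ be the length of a shortest path in $\mathcal P$. For a target $r^\star\in\mathcal P$, put $d_\star(r)=\min_jd(r,\sigma^jr^\star)$. With the nominal predictions $\hat x(j)=\phi(j;x,\mathbf u)$, the tracking cost is

$$J(x,\mathbf u,r)=\sum_{j=0}^{N-1}\ell(\hat x(j),u(j),\sigma^jr)+\nu(\hat x(N),\sigma^Nr)^2 .$$

At each step, the controller solves

$$\begin{aligned}\min_{\mathbf u,\ r\in\mathcal P}\quad&J(x,\mathbf u,r)+\omega\,d_\star(r)^2\\ \text{subject to}\quad&(\hat x(j),u(j))\in\mathcal Z(j),\quad j=0,\dots,N-1,\\&\nu(\hat x(N),\sigma^Nr)\le a,\end{aligned} \tag{8}$$

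and applies the first input of any global minimizer. By the Arzelà–Ascoli theorem, shortest paths exist and $d$ is lower semicontinuous. Hence a minimizer exists whenever (8) is feasible. The set $\mathcal X_N$ of feasible states does not depend on the target.

### 3.4 Recursive feasibility and convergence

**Lemma 3 (Recursive feasibility with a margin).** *Let Assumptions 1 and 4 hold, let $(\mathbf u,r)$ be feasible at $x$, and let $x^+=f(x,u(0),w)$ with $\|w\|\le\bar w$. Then some $(\mathbf u^+,\sigma r)$ is feasible at $x^+$, satisfies the terminal constraint with $\lambda b$ in place of $a$, and obeys*

$$J(x^+,\mathbf u^+,\sigma r)^{1/2}\le\big(J(x,\mathbf u,r)-\ell(x,u(0),r)\big)^{1/2}+c_w\|w\|, \tag{9}$$

*where $c_w$ depends only on the model and the design.*

*Proof.* See Appendix A.6. ∎

Let $r_k^\star\in\mathcal P$ be the target at time $k$. The tracking error and the target increment are

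$$E(k)=\min_j\|(x(k),u(k))-r_k^\star(j)\|,\qquad \Delta(k)=\min_jd(r_{k+1}^\star,\sigma^jr_k^\star).$$

**Theorem 3 (Robust tracking with any horizon).** *Let $\mathcal P$ be a reference family, let $N\ge1$, and let Assumptions 1 and 4 hold. Then $\mathcal X_N$ contains every $x$ with $\nu(x,r)\le b$ for some $r\in\mathcal P$. There are $C>0$ and $\mu\in(0,1)$ such that, for all $x(0)\in\mathcal X_N$, all perturbations bounded by $\bar w$ and all target sequences, problem (8) stays feasible, the constraints hold, and*

$$E(k)\le C\mu^k\min_j\|x(0)-x_{r_0^\star}(j)\|+C\sum_{i=0}^{k-1}\mu^{k-1-i}\big(\|w(i)\|+\Delta(i)\big). \tag{10}$$

*Furthermore, if $z\in\mathcal P$ is a steady state, each compact subset of $\mathcal D(z)$ lies in $\mathcal X_N$ when $N$ is large enough and $\bar w$ is then small enough.*

*Proof.* See Appendix A.7. ∎

To track an output setpoint $y_t$, reachable or not, take $\mathcal P$ from Theorem 2 and a minimizer $z^\star$ of $\|h(z)-y_t\|$ over $\mathcal S_t$. Choose $r^\star=z^\star$ if $z^\star\in\mathcal S_0$. Otherwise choose $r^\star\in\mathcal P$ within $\varepsilon$ of $z^\star$. Once the target is constant, (10) gives

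$$\limsup_{k\to\infty}\|y(k)-h(z^\star)\|\le L_h\varepsilon+\frac{L_hC}{1-\mu}\limsup_{k\to\infty}\|w(k)\|. \tag{11}$$

The term $L_h\varepsilon$ is absent if $z^\star\in\mathcal S_0$. The set $\mathcal S_0$ may be disconnected, and several steady states may share an output. The admissible $\bar w$ and the constants $C,\mu$ depend on $\mathcal P$, and hence on $\varepsilon$.

## 4 Case study

The examples below are analyzed by hand; no simulations are used.

### 4.1 An interval of unstabilizable steady states

Consider

$$x_1^+=x_1+u,\qquad x_2^+=(x_1^2-2+w_1)x_2+u^2+w_2,\qquad y=x_1,$$

with $|x_1|\le3/2$ and $|x_2|,|u|\le\eta$, for any $\eta>0$. The steady states $(s,0,0)$ are all regular, and each has the uncontrollable eigenvalue $\beta(s)=s^2-2$. They are stabilizable only for $|s|>1$. A design based on their linearizations, such as that of [1, Appendix B], must therefore stay on one side of $[-1,1]$.

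Period 2 is resonant at $s=\pm1$, but period 3 is nonresonant everywhere. For $|s|\le1.4$, take

$$x_1(j)=s+\alpha\cos(2\pi j/3),\qquad u(j)=x_1(j+1)-x_1(j).$$

Since $\beta(s)^3\le1/64$, for small $\alpha$ the second nominal equation has a unique 3-periodic solution, which is $O(\alpha^2)$. The Jacobians along this orbit satisfy

$$\det[B_{j+1}\;\;A_{j+1}B_j]=2\big(\beta(s)u(j)-u(j+1)\big)+O(\alpha^2).$$

The cyclic map $u\mapsto(\beta u(j)-u(j+1))_j$ has determinant $\beta^3-1$, which is bounded away from zero. Thus, for all small $\alpha>0$ and uniformly in $s$, one of the three determinants is nonzero and $\gamma=0$.

Choose $\alpha(s)=\alpha_0\max\{0,1.1-|s|\}$ with $\alpha_0>0$ small. This curve of orbits and its two shifts form a reference family, which contains every steady state with $1.1\le|s|\le1.4$. By Theorem 3, the controller moves between the two operating regions with $N=1$, under sufficiently small perturbations.

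### 4.2 The Pendubot

Measure both link angles from the upward vertical, and consider the steady states with $\theta_2=0$. The torque assigns $\ddot\theta_1$ freely. The linearized equation of the outer link is

$$\delta\ddot\theta_2=c_1\,\delta\theta_2-c_2\cos\theta_1\,\delta\ddot\theta_1,\qquad c_1,c_2>0 .$$

The linearization is controllable unless $\cos\theta_1=0$, where the uncontrollable eigenvalues are $\pm\sqrt{c_1}$. For a small sampling time, every period is therefore nonresonant. Theorems 1 and 2 apply to any strictly admissible arc of these steady states, with $T=24$. The inner link can thus pass through the horizontal while the outer link stays arbitrarily close to upright.

### 4.3 Limits of the results

**The period must grow with the dimension.** Let $n-1$ states store the past inputs, and let the last state obey

$$x_n(k+1)=2x_n(k)-q,\qquad q=\prod_{T=1}^n\Big(\sum_{i=0}^{T-1}u(k-i)\Big)^2, \tag{12}$$

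with $\mathcal Z$ a large box. Every eigenvalue of $A$ is $0$ or $2$, so the curve of steady states $u=s$ is regular. For $s\ne0$, all derivatives $\partial q/\partial u(k-i)$ have the sign of $s$. Hence $\sum_i2^{-i}\partial q/\partial u(k-i)\ne0$, and the steady state is controllable.

On an orbit of period $T\le n$ with zero mean input, one squared factor of $q$ vanishes at all times. Then $Dq=0$ along the orbit, and $\gamma=2$. The mean input is continuous in the orbit, so it vanishes somewhere on every path from $s=-1$ to $s=1$. Every reference family containing these two steady states thus contains an orbit of minimal period larger than $n$.

**The ripple cannot be removed.** Take $x^+=2x-u^2+w$ and $y=u$, which is (12) for $n=1$ with a perturbation. A causal controller that keeps $x$ bounded for all $|w|\le\bar w$ must keep $x\ge\bar w$, since otherwise $w\equiv-\bar w$ drives $x$ to $-\infty$. If the perturbation happens to vanish, boundedness gives

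$$x(k)=\sum_{j\ge0}2^{-j-1}u(k+j)^2,\qquad\text{so}\qquad\limsup_{k\to\infty}|y(k)|\ge\sqrt{\bar w}.$$

No robustly safe controller therefore satisfies (11) at $y_t=0$ without its first term. In particular, the assumptions of [1] cannot hold on an interval of setpoints containing $0$.

**Regularity cannot be dropped.** For $x^+=x(1+u)$ with $|x|\le2$ and $|u|\le1/2$, the controllable steady states $(\pm1,0)$ are joined by a segment of steady states. Condition (3) fails on it only at $x=0$. The sign of $x$ never changes, so the conclusion of Theorem 1 is false.

**Smoothness does not replace analyticity in Lemma 1.** Let $x^+=2x-\psi(u)$, where $\psi\in C^\infty$ vanishes on $[-1,1]$ and $\psi'\neq0$ elsewhere. All steady states are regular, and those with $|u|>1$ are controllable. Nevertheless, $\gamma_*=2$ for $|u|<1$.

## 5 Conclusion

For analytic plants, unstabilizable steady states do not divide a connected regular operating range: its stabilizable steady states share one nominal domain of attraction. If one steady state is controllable, small periodic artificial references with periods $O(n^2)$ allow a robust MPC to cover any compact part of the range, with any horizon and for sufficiently small perturbations. The least sufficient period in this case lies between $n+1$ and $(1+o(1))n^2$, and its exact order is left open. The best tolerable perturbation for a given ripple is not determined here either.

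## Appendix A: Proofs

Assumptions 1 and 2 are in force in Appendices A.1–A.5.

### A.1 Three standard facts

**(F1)** Let $\Psi(p,v)$ be analytic near $(\bar p,\bar v)$, with $\operatorname{rank}D\Psi\le\rho$ there and $\operatorname{rank}\partial_v\Psi(\bar p,\bar v)=\rho$. Then there is an analytic map $\chi$, with $\chi(\bar p,\bar p,\bar v)=\bar v$, such that locally

$$\Psi(p',\chi(p',p,v))=\Psi(p,v).$$

Indeed, $\Psi$ has constant rank, so it maps a neighborhood into a $\rho$-dimensional submanifold. The map $\Psi(\bar p,\cdot)$ is a submersion into this submanifold, and the implicit function theorem applies.

**(F2)** The common zero set of finitely many analytic functions on an analytic manifold is a countable union of analytic submanifolds [23]. If the manifold is connected and these submanifolds have codimension at least two, the complement is dense and connected. This follows by making paths transversal to the submanifolds.

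**(F3)** For $r\in\mathcal E_T$, consider the two-sided complex solutions of

$$p(j)=A(r(j))^\top p(j+1),\qquad B(r(j))^\top p(j+1)=0 .$$

They form a space of dimension at most $n$. The nonzero numbers $\xi$ in (4) are the eigenvalues of the backward shift by $T$ on this space. Hence $\gamma$ is independent of the phase and of the period used. Since loss of rank is a closed condition, $\gamma$ is upper semicontinuous on $\mathcal E_T$.

### A.2 The dimension of the reachable set

For a steady state $z$, let $\rho_k(z)$ be the generic rank of $\phi_k=\phi(k;x_s,\cdot)$ near $(u_s,\dots,u_s)$, and let $\rho(z)=\rho_n(z)$. In the next two proofs, $z$ is translated to the origin.

**Lemma 4.** *$\rho_k(z)\le\rho(z)$ for all $k$.*

*Proof.* Since $\phi_{k+1}(0,\mathbf u)=\phi_k(\mathbf u)$, we have $0=\rho_0\le\rho_1\le\dots\le n$. Suppose that $\rho_{k+1}=\rho_k$, and choose a small $\bar{\mathbf u}$ at which $\phi_k$ has rank $\rho_k$. By (F1), $\phi_{k+1}=\phi_k\circ\chi$ near $(0,\bar{\mathbf u})$ for some analytic $\chi$. Therefore

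$$\phi_{k+2}(\mathbf v,u)=f_0(\phi_k(\chi(\mathbf v)),u)=\phi_{k+1}(\chi(\mathbf v),u)$$

on an open set of small inputs, and $\rho_{k+2}=\rho_{k+1}$. The sequence thus increases strictly until it becomes constant, which happens by $k=n$. ∎

The next lemma transfers this bound from trajectories that start at $z$ to trajectories that start on nearby orbits. Those orbits need not be reachable from $z$.

**Lemma 5 (Continuation to periodic inputs).** *Let $T$ be nonresonant at $z$. Near $z$, the set $\mathcal E_T$ is an analytic manifold of dimension $mT$. For every $k$, the map*

$$\Phi_k:\ (r,\mathbf u)\mapsto\phi(k;x_r(0),\mathbf u)$$

*has rank at most $\rho(z)$ on a neighborhood of $(z,u_s,\dots,u_s)$ in $\mathcal E_T\times\mathbb R^{mk}$.*

*Proof.* By pole placement, choose a real $F$ such that no eigenvalue of $A_F=A(z)+B(z)F$ is a $T$-th root of unity. Put $g(x,v)=f_0(x,Fx+v)$. Orbits are the solutions of

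$$x(j+1)=g(x(j),v(j)),\qquad j\in\mathbb Z/T\mathbb Z. \tag{13}$$

The Jacobian of (13) with respect to the states is invertible at the origin, because $I-(A_F)^T$ is, where the exponent denotes the $T$-th power. Hence the states are analytic functions of $\mathbf v=(v(0),\dots,v(T-1))$, and $\mathbf v$ is a chart of $\mathcal E_T$.

*Step 1: formal response to exponential inputs.* Extend all analytic germs to complex arguments. For $\zeta\in(\mathbb C\setminus\{0\})^T$ and $c=(c_1,\dots,c_T)\in(\mathbb C^m)^T$, write $\zeta c=(\zeta_1c_1,\dots,\zeta_Tc_T)$. We look for a formal power series $X(c)$, without constant term, such that

$$X(\zeta c)=g\big(X(c),\,c_1+\dots+c_T\big). \tag{14}$$

For a nonzero multi-index $\alpha\in\mathbb N^T$, let $X_\alpha$ be the part of $X$ that is homogeneous of degree $\alpha_i$ in $c_i$ for each $i$. Equation (14) becomes

$$(\zeta^\alpha I-A_F)X_\alpha=G_\alpha, \tag{15}$$

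where $G_\alpha$ depends polynomially on the coefficients of $X$ of lower total degree, and not otherwise on $\zeta$.

By induction, each coefficient of $X$ is a rational function of $\zeta$ whose denominator is a product of polynomials $\det(\zeta^\alpha I-A_F)$. These denominators are nonzero on the open set

$$\mathcal O=\{\zeta:\ |\zeta_i|>1+\|A_F\|\text{ for all }i\}.$$

They are also nonzero at the point $\zeta^\circ$ whose entries are the $T$ distinct $T$-th roots of unity.

*Step 2: growing exponentials.* Fix $\zeta\in\mathcal O$. Let $X^{(l)}(c)$ be the state of $x^+=g(x,v)$ at time $0$, starting from the origin at time $-l$, under the input $v(j)=\sum_i\zeta_i^jc_i$. Then $X^{(l+1)}(\zeta c)=g(X^{(l)}(c),\sum_ic_i)$, that is,

$$X^{(l+1)}_\alpha=\zeta^{-\alpha}\big(A_FX^{(l)}_\alpha+G^{(l)}_\alpha\big),$$

where $G^{(l)}_\alpha$ is $G_\alpha$ evaluated on $X^{(l)}$. Since $\|\zeta^{-\alpha}A_F\|<1$, induction on the degree shows that $X^{(l)}\to X$ coefficient by coefficient.

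The map $(c,\mathbf u)\mapsto\phi(k;X^{(l)}(c),\mathbf u)$ factors through $\phi_{l+k}$. By Lemma 4, the Jacobian minors of $\phi_{l+k}$ of order $\rho(z)+1$ vanish for small real inputs, hence also for small complex ones. By the chain rule, the minors of that order of the composed map vanish too.

Each Taylor coefficient of such a minor is a fixed polynomial in finitely many coefficients of $X^{(l)}$. Letting $l\to\infty$, we find that all Jacobian minors of order $\rho(z)+1$ of the formal map

$$(c,\mathbf u)\mapsto\phi(k;X(c),\mathbf u) \tag{16}$$

are zero for $\zeta\in\mathcal O$.

*Step 3: roots of unity.* The coefficients of these minors are rational in $\zeta$, with denominators as in Step 1. They vanish on the open set $\mathcal O$, so they vanish at $\zeta^\circ$.

For $\zeta=\zeta^\circ$, the series $x(j)=X(\zeta^jc)$ and $v(j)=\sum_i\zeta_i^jc_i$ solve (13). The map $c\mapsto\mathbf v$ is an invertible discrete Fourier transform. By uniqueness in the formal implicit function theorem, (16) is the Taylor series of $\Phi_k$ in these linear coordinates. The minors of $\Phi_k$ are analytic and have zero Taylor series, so they vanish near the origin. ∎

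**Lemma 6.** *The number $\rho(z)$ has a constant value $\rho$ on $\mathcal S$. For each $z\in\mathcal S$ there are open balls $\mathcal B_x\ni x_s$ and $\mathcal B_u\ni u_s$ such that, for every $x\in\mathcal B_x$, the sequences $\mathbf u$ with $\operatorname{rank}\partial_{\mathbf u}\phi(n;x,\mathbf u)\ge\rho$ are dense in $\mathcal B_u^n$.*

*Proof.* Choose balls such that $\phi(n;\cdot,\cdot)$ is analytic on $\mathcal B_x\times\mathcal B_u^n$. Some minor of $\partial_{\mathbf u}\phi$ of order $\rho(z)$ is nonzero at a point $(x_s,\bar{\mathbf u})$. After shrinking $\mathcal B_x$, it is nonzero at $(x,\bar{\mathbf u})$ for all $x\in\mathcal B_x$. The identity theorem gives the density statement with $\rho(z)$ in place of $\rho$.

In particular, $\rho(z')\ge\rho(z)$ for steady states $z'$ near $z$. Lemma 5 with $T=1$ and $k=n$ gives the opposite inequality. Since $\mathcal S$ is connected, $\rho(z)$ is constant. ∎

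### A.3 Singular orbits do not separate

Call an orbit $r$ *nonsingular* if, for some $j$,

$$\operatorname{rank}\partial_{\mathbf u}\phi\big(n;x_r(j),(u_r(j),\dots,u_r(j+n-1))\big)\ge\rho. \tag{17}$$

This property is open, shift invariant and independent of the period used.

For $T$ nonresonant at $z\in\mathcal S$, a *patch* $\mathcal M(z,T)$ is a neighborhood $\{\max_j\|v(j)\|<\eta\}$ of $z$ in the chart of Lemma 5. It is connected, shift invariant and open in $\mathcal E_T$. We always take $\eta$ so small that its orbits stay in $\mathcal B_x\times\mathcal B_u$, and that the rank bounds for $\Phi_T$ and $\Phi_{2T}$ hold around these orbits and their own inputs. The set of nonsingular elements of the patch is $\mathcal M^\circ(z,T)$.

**Lemma 7.** *Let $T\ge n(n+2)$ be nonresonant at $z\in\mathcal S$, and let $\mathcal M$ be a patch. Then:*

1. *$\mathcal M^\circ$ is connected and dense in $\mathcal M$;*
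2. *any state of an orbit in $\mathcal M^\circ$ can be steered admissibly, in finite time, to any state of any other such orbit;*
3. *$\gamma$ is continuous on $\mathcal M^\circ$.*

*Proof.* **First statement.** The set $\mathcal M\setminus\mathcal M^\circ$ is defined by the vanishing of finitely many analytic minors. By (F2), it suffices to show that every submanifold $\mathcal N$ contained in it has dimension at most $mT-2$. On $\mathcal N$, consider the maps

$$\pi_i(r)=\big(x_r(0),u_r(0),\dots,u_r(in-1)\big),\qquad i=0,\dots,n+2 .$$

Passing to a nonempty open subset of $\mathcal N$, we may assume that each $\pi_i$ has constant rank $d_i$. Clearly $d_0\le n$ and $d_{i+1}\le d_i+mn$.

Suppose that $d_{i+1}=d_i+mn$. Then the input block $(u_r(in),\dots,u_r(in+n-1))$ is a submersion on a level set of $\pi_i$. On that level set the state $x_r(in)$ is fixed, while the block fills an open subset of $\mathcal B_u^n$. By Lemma 6, one of these orbits satisfies (17), a contradiction. Hence $d_{i+1}\le d_i+mn-1$.

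An orbit is an analytic function of its initial state and its $T$ inputs. Therefore

$$\dim\mathcal N\le n+(n+2)(mn-1)+m\big(T-n(n+2)\big)=mT-2 .$$

**Second statement.** Let $r\in\mathcal M^\circ$, and shift time so that (17) holds for $j=T-n$. Write $\mathbf u_r$ for the inputs of $r$ over one period. Then $\partial_{\mathbf u}\Phi_T(r,\mathbf u_r)$ has rank at least $\rho$, while $D\Phi_T$ has rank at most $\rho$ nearby. By (F1), for all $r',r''\in\mathcal E_T$ near $r$,

$$\phi\big(T;x_{r'}(0),\chi(r',r'',\mathbf u_{r''})\big)=\Phi_T(r'',\mathbf u_{r''})=x_{r''}(0).$$

This trajectory is close to $r$, so it is admissible. The other states of an orbit are reached by following the orbit. Mutual reachability is therefore an equivalence relation with open classes on the connected set $\mathcal M^\circ$, and it has only one class.

**Third statement.** With the same phase, $\bar B(r')$ has rank $\rho$ for $r'$ near $r$. The matrix $[\bar A\bar B\;\;\bar B]=\partial_{\mathbf u}\Phi_{2T}$ has rank at most $\rho$. Hence the range of $\bar B$ is invariant under $\bar A$ and equals the controllable subspace. This subspace has constant dimension and varies continuously. So does the map induced by $\bar A$ on the quotient, whose spectral radius is the $T$-th power of $\gamma$. ∎

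**Lemma 8.** *In the setting of Lemma 7, $\gamma(r)\to\gamma_*(z)$ as $r\to z$ within $\mathcal M^\circ(z,T)$.*

*Proof.* As $r\to z$, the matrix $\bar A(r)$ tends to the $T$-th power of $A(z)$. Thus $\gamma(r)$ approaches the finite set consisting of $0$ and the moduli of the eigenvalues of $A(z)$. The function $\gamma$ is continuous on $\mathcal M^\circ$, which is connected for every small patch. It therefore has a limit $\gamma_T$.

By density and upper semicontinuity, $\inf_{\mathcal M}\gamma=\inf_{\mathcal M^\circ}\gamma$. So $\gamma_T$ is the term of (5) that corresponds to $T$. If $T$ divides a nonresonant period $\hat T$, then $\gamma_T=\gamma_{\hat T}$, since nonsingular orbits of $\mathcal E_T$ are nonsingular orbits of $\mathcal E_{\hat T}$.

Now let $T'$ be any nonresonant period. Choose a prime $q\ge n(n+2)$ that does not divide the order of any root of unity in the spectrum of $A(z)$. Then $q$, $Tq$ and $T'q$ are nonresonant, and

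$$\gamma_T=\gamma_{Tq}=\gamma_q=\gamma_{T'q}.$$

Since $\mathcal E_{T'}\subset\mathcal E_{T'q}$, this value is at most the term of (5) for $T'$. Hence $\gamma_T=\gamma_*(z)$. ∎

We now assemble the patches. Use all pairs $(z,T)$, with $z\in\mathcal S$ and $T$ nonresonant at $z$, that are allowed by one fixed rule among the following:

- (a) $T\in\mathcal L$, or $T$ is a product of two distinct elements of $\mathcal L$;
- (b) $T\in\mathcal L$, provided that $\mathcal S$ contains a controllable steady state;
- (c) $T$ is one fixed period, at least $n(n+2)$, that is nonresonant on all of $\mathcal S$.

For each pair choose a patch, as small as desired. Let $\mathcal G$ be the union of the sets $\mathcal M^\circ(z,T)$.

**Lemma 9.** *The set $\mathcal G$ is shift invariant and its closure contains $\mathcal S$. Any two of its orbits are mutually reachable by admissible trajectories, and are joined by a piecewise smooth path in $\mathcal G$.*

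*Proof.* At each $z$, the uncontrollable eigenvalues that are roots of unity have at most $n$ different orders. By (3), all these orders exceed one. A period is nonresonant exactly when none of them divides it. In particular, some prime of $\mathcal L$ is nonresonant at $z$, so every $z$ carries a patch. This gives the first sentence.

Call two pairs *linked* if their sets $\mathcal M^\circ$ are the ends of a finite chain of such sets in which consecutive members intersect. By Lemma 7, it suffices to prove that all pairs are linked.

First fix $z$, and consider rule (a). If $T$ divides $T'$, the sets $\mathcal M^\circ(z,T)$ and $\mathcal M^\circ(z,T')$ intersect near $z$. It remains to link two nonresonant primes $p,p'\in\mathcal L$. If an order divides $pq$ or $p'q$, with $q\in\mathcal L\setminus\{p,p'\}$, it equals $q$, $pq$ or $p'q$, and so it determines $q$. There are $n+1$ choices of $q$, so for one of them $q$, $pq$ and $p'q$ are all nonresonant. The periods $p,\,pq,\,q,\,p'q,\,p'$ give the chain.

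Under rule (b), a minor of the Kalman matrix is a nonzero analytic function on $\mathcal S$. Controllable steady states are therefore dense in $\mathcal S$. They are nonsingular, and any two patches at $z$ share one. Under rule (c), there is only one pair at $z$.

Finally, fix $(z,T)$ and let $z'\in\mathcal S$ be close to $z$. Then $T$ is nonresonant at $z'$, and $\mathcal M(z,T)\cap\mathcal M(z',T)$ is an open neighborhood of $z'$ in $\mathcal E_T$. By density, it contains a nonsingular orbit. The class of linked pairs is thus locally constant in $z$, hence constant on $\mathcal S$. ∎

### A.4 Proof of Theorem 1

A stabilizing linear feedback shows that $\mathcal D(z')$ contains an open neighborhood $\mathcal V$ of the state of $z'$. Take $\mathcal G$ from rule (a), and choose $r'\in\mathcal G$ with $x_{r'}(0)\in\mathcal V$.

Let $A(z)+B(z)F$ be Schur stable. In a suitable norm, the maps

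$$x\mapsto f_0(x,u_s+F(x-x_s)+v)$$

have a common Lipschitz constant smaller than one on a ball around $x_s$, for all small $v$. Choose $r\in\mathcal G$ sufficiently close to $z$. The feedback $u=u_r(k)+F(x-x_r(k))$ then makes every state near $x_s$ converge admissibly to the orbit $r$.

By Lemma 9, a finite input sequence steers $x_r(0)$ admissibly to $x_{r'}(0)$. By continuity, the same sequence steers a neighborhood $\mathcal V_r$ of $x_r(0)$ admissibly into $\mathcal V$.

A state of $\mathcal D(z)$ can therefore be brought near $x_s$, then into $\mathcal V_r$, and then into $\mathcal V$, each in finite time. Thus $\mathcal D(z)\subseteq\mathcal D(z')$. The converse follows by symmetry. ∎

### A.5 Proofs of Lemma 1 and Theorem 2

If the plant is accessible from one point of $\mathcal S$, Lemmas 4 and 6 give $\rho=n$. For a nonsingular orbit, $\bar B$ then has full row rank at a suitable phase, so $\gamma=0$. Lemma 8 gives $\gamma_*=0$, which proves Lemma 1.

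For Theorem 2, use rule (a), (b) or (c), according to the claimed period bound. By Lemma 8 and Assumption 3, choose the patches so small that $\gamma<1$ on $\mathcal M^\circ(z,T)$ and $\|r-z\|<\varepsilon$ on $\mathcal M(z,T)$. For $z\in\mathcal S_0$, upper semicontinuity allows us to require $\gamma<1$ on the whole patch.

Let $\mathcal G'$ be the union of $\mathcal G$ and these whole patches. It is a shift-invariant set of stabilizable orbits, any two of which are joined in $\mathcal G'$ by a piecewise smooth path.

Cover $\mathcal S_0$ by finitely many compact coordinate balls of $\mathcal S$ contained in $\mathcal G'$. By compactness of $\mathcal S_t$, there is a finite subset of $\mathcal G$ that comes within $\varepsilon$ of every point of $\mathcal S_t$. Add to this subset the centers of the balls and all shifts of its elements. Join each pair of points of the resulting finite set by a piecewise smooth path in $\mathcal G'$.

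Let $\mathcal P$ be the union of the finite set, the balls, the paths and their shifts. It is a connected finite union of compact pieces, each of finite path diameter. It is shift invariant because $\sigma$ fixes steady states. Hence it is a reference family, and items 1–4 hold by construction. ∎

### A.6 Proofs of Lemmas 2 and 3

**Lemma 2.** The orbits of $\mathcal P$ have a common period and take their values in a compact subset of $\operatorname{int}\mathcal Z$. The derivative of the periodic Riccati equation with respect to its unknown is the Lyapunov operator of the stable closed loop, which is invertible. By the implicit function theorem and uniqueness, $\Pi$ and $K$ are locally analytic functions of the Jacobians along $r$. They are therefore Lipschitz on the compact set $\mathcal P$.

Put $\tilde x=x-x_r(0)$. Taylor's formula and (6) give, uniformly in $r$,

$$\nu\big(f_0(x,\kappa(x,r)),\sigma r\big)^2=\nu(x,r)^2-2\ell(x,\kappa(x,r),r)+O(\|\tilde x\|^3).$$

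Moreover, $\ell\ge\|\tilde x\|_Q^2$ and $2\|\tilde x\|_Q^2\le\nu^2\le L_\nu^2\|\tilde x\|^2$. This yields (7) for small $b$. The constraint property holds for small $b$ and $\delta$ by compactness. ∎

**Lemma 3.** Let $u^+(j)=u(j+1)$ for $j\le N-2$, and denote the predictions from $x^+$ by $\hat x^+(j)$. We claim that

$$\|\hat x^+(j)-\hat x(j+1)\|\le L^{j+1}\|w\|\le s_{j+1}-s_j,\qquad 0\le j\le N-1. \tag{18}$$

For $j=0$, this is (2). If it holds for some $j\le N-2$, then $(\hat x(j+1),u(j+1))\in\mathcal Z(j+1)$ implies $(\hat x^+(j),u^+(j))\in\mathcal Z(j)$. Hence (2) applies again and gives (18) for $j+1$.

By (18) and Assumption 4,

$$\nu(\hat x^+(N-1),\sigma^Nr)\le a+L_\nu L^N\bar w\le b .$$

Set $u^+(N-1)=\kappa(\hat x^+(N-1),\sigma^Nr)$. By Lemma 2, the last state-input pair lies in $\mathcal Z(N-1)$, and $\nu(\hat x^+(N),\sigma^{N+1}r)\le\lambda b$. By (7),

$$J(x^+,\mathbf u^+,\sigma r)\le\sum_{j=0}^{N-2}\ell(\hat x^+(j),u(j+1),\sigma^{j+1}r)+\nu(\hat x^+(N-1),\sigma^Nr)^2 .$$

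Replacing each $\hat x^+(j)$ by $\hat x(j+1)$ turns the right-hand side into $J(x,\mathbf u,r)-\ell(x,u(0),r)$. Both expressions are squared weighted norms of stacked errors, so the triangle inequality and (18) give (9). ∎

### A.7 Proof of Theorem 3

**Feasibility.** If $\nu(x,r)\le b$, applying $\kappa$ for $N$ steps is feasible, and by (7) its cost satisfies

$$J\le\nu(x,r)^2 . \tag{19}$$

Recursive feasibility and constraint satisfaction follow from Lemma 3, because the constraints of (8) do not involve the target.

**Contraction for a fixed target.** Let $W(x)$ be the square root of the optimal value of (8). It is bounded on $\mathcal X_N$, uniformly in the target. Let $(\mathbf u^0,r^0)$ be a minimizer, with tracking cost $J^0$ and first stage cost $\ell^0$, and put $d^0=d_\star(r^0)$.

If $\nu(x,r^0)\le b$, optimality and (19) give $J^0\le L_\nu^2\|x-x_{r^0}(0)\|^2$. Otherwise $\|x-x_{r^0}(0)\|>b/L_\nu$, while $J^0$ is bounded. In both cases $J^0$ is at most a fixed multiple of $\ell^0$. Hence

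$$J^0-\ell^0\le\theta^2J^0\quad\text{for a fixed }\theta\in(0,1).$$

Since $\Pi\succeq Q$ is Lipschitz, so is $\Pi^{1/2}$. Thus $J^{1/2}$ and the terminal value of $\nu$ are Lipschitz in $r\in\mathcal P$, with a constant $c_r$ that is uniform over predictions satisfying the stage constraints.

For $\tau\in(0,1)$, let $r^+$ be the point at length $\tau d^0$ along a shortest path from $\sigma r^0$ to the shifts of $r^\star$. Since $\sigma$ is an isometry of $\mathcal P$,

$$\|r^+-\sigma r^0\|\le\tau d^0,\qquad d_\star(r^+)\le(1-\tau)d^0 .$$

If $c_r\tau\bar d\le a-\lambda b$, the margin in Lemma 3 makes $(\mathbf u^+,r^+)$ feasible at $x^+$. Using (9), we obtain

$$W(x^+)\le\left\|H\begin{pmatrix}\sqrt{J^0}\\ \sqrt\omega\,d^0\end{pmatrix}\right\|+c_w\|w\|,\qquad H=\begin{pmatrix}\theta&c_r\tau/\sqrt\omega\\0&1-\tau\end{pmatrix}.$$

The matrix $I-H^\top H$ has first diagonal entry $1-\theta^2$ and determinant $2(1-\theta^2)\tau+O(\tau^2)$. For a small fixed $\tau$, it is positive definite. Then $\mu=\|H\|<1$, and

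$$W(x^+)\le\mu W(x)+c_w\|w\| . \tag{20}$$

**Changing targets and error bounds.** Replacing $r_k^\star$ by $r_{k+1}^\star$ changes $d_\star$ by at most $\Delta(k)$, so it changes $W$ by at most $\sqrt\omega\,\Delta(k)$. For a fixed constant $c_E$, we also have

$$E\le\|(x,u^0(0))-r^0(0)\|+d^0\le c_EW(x).$$

Finally, let $e_x=\min_j\|x-x_{r^\star}(j)\|$. If $e_x\le b/L_\nu$, then (19), applied to a shift of $r^\star$, gives $W\le L_\nu e_x$. Otherwise, boundedness of $W$ gives the same inequality with a larger constant. Iterating (20) proves (10).

**Domain of attraction.** Every $x\in\mathcal D(z)$ can be steered admissibly into the open set $\{\nu(\cdot,z)<b\}$ in finite time. The same inputs work on a neighborhood of $x$, with trajectories at a positive distance from the boundary of $\mathcal Z$. Cover the given compact set by finitely many such neighborhoods. Take $N$ at least as large as all their steering times, and extend the input sequences with $\kappa$ to length $N$, using at least one such step. These sequences are feasible, with $r=z$, once $\bar w$ satisfies Assumption 4 and $s_N$ is smaller than all the distances to the boundary. ∎

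## Appendix B: Outline of the design

The proofs suggest the following order of computation. No complexity bound is claimed for it.

1. Connect the desired steady states by paths on which (3) holds.
2. Where stabilizability is lost, choose a nonresonant period $T$ and solve (13) for a small periodic variation of the input. Check that $\gamma<1$ along the resulting path. Short periods should be tried first, as in Section 4.1. For $T\ge n(n+2)$, the singular orbits of each patch have codimension at least two, so a generic small deformation of a path avoids them.
3. Add the shifts of these paths, solve (6), and compute the path lengths that define $d$.
4. Determine $b$, $\delta$ and $\lambda$ in Lemma 2, choose $N$, and read the admissible $\bar w$ from Assumption 4.

## References

[1] M. Polver, D. Limon, F. Previdi, A. Ferramosca. Robust tracking MPC for perturbed nonlinear systems – Extended version. arXiv:2508.14248, 2025.

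[2] D. Limon, I. Alvarado, T. Alamo, E. F. Camacho. MPC for tracking piecewise constant references for constrained linear systems. *Automatica* 44, 2008.

[3] D. Limon, A. Ferramosca, I. Alvarado, T. Alamo. Nonlinear MPC for tracking piece-wise constant reference signals. *IEEE Trans. Autom. Control* 63, 2018.

[4] P. Krupa, J. Köhler, A. Ferramosca, I. Alvarado, M. N. Zeilinger, T. Alamo, D. Limon. Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation. arXiv:2406.06157, 2024.

[5] F. Blanchini, S. Miani. Any domain of attraction for a linear constrained system is a tracking domain of attraction. *SIAM J. Control Optim.* 38, 2000.

[6] A. Cotorruelo, D. R. Ramirez, D. Limon, E. Garone. Nonlinear MPC for tracking for a class of nonconvex admissible output sets. *IEEE Trans. Autom. Control* 66, 2021.

[7] R. Soloperto, J. Köhler, F. Allgöwer. A nonlinear MPC scheme for output tracking without terminal ingredients. *IEEE Trans. Autom. Control* 68, 2023.

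[8] J. Köhler, D. Zhang, R. Soloperto, A. Carron, M. Zeilinger. An MPC framework for efficient navigation of mobile robots in cluttered environments. arXiv:2509.15917, 2025.

[9] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[10] J. Köhler, M. A. Müller, F. Allgöwer. A nonlinear tracking model predictive control scheme for dynamic target signals. *Automatica* 118, 2020.

[11] J.-M. Coron, E. Trélat. Global steady-state controllability of one-dimensional semilinear heat equations. *SIAM J. Control Optim.* 43, 2004.

[12] M. W. Spong, D. J. Block. The Pendubot: a mechatronic system for control research and education. *Proc. IEEE Conf. Decision and Control*, 1995.

[13] A. J. Krener, W. Kang, D. E. Chang. Control bifurcations. *IEEE Trans. Autom. Control* 49, 2004.

[14] J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5, 1992.

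[15] S. M. Meerkov. Principle of vibrational control: theory and applications. *IEEE Trans. Autom. Control* 25, 1980.

[16] E. D. Sontag. Universal nonsingular controls. *Systems Control Lett.* 19, 1992.

[17] E. D. Sontag, F. R. Wirth. Remarks on universal nonsingular controls for discrete-time systems. *Systems Control Lett.* 33, 1998.

[18] F. Albertini, E. D. Sontag. Discrete-time transitivity and accessibility: analytic systems. *SIAM J. Control Optim.* 31, 1993.

[19] W. J. Rugh. *Nonlinear System Theory: The Volterra/Wiener Approach.* Johns Hopkins University Press, 1981.

[20] D. Limon, M. Pereira, D. Muñoz de la Peña, T. Alamo, C. N. Jones, M. N. Zeilinger. MPC for tracking periodic references. *IEEE Trans. Autom. Control* 61, 2016.

[21] D. Limon, T. Alamo, E. F. Camacho. Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties. *Proc. IEEE Conf. Decision and Control*, 2002.

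[22] S. Bittanti, P. Colaneri. *Periodic Systems: Filtering and Control.* Springer, 2009.

[23] E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
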